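\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\xt}{\widetilde{\mathbf{x}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of State Evolution for Approximate Message Passing
with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a signal is estimated from noisy linear measurements, a second
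observation correlated with it is often at hand. Approximate message
passing with side information (AMP-SI) feeds this observation to its
denoiser. Liu, Rush, and Baron showed that a scalar recursion, state
evolution (SE), gives the asymptotic performance of AMP-SI. They did so by
reduction to the general SE theorem for non-separable denoisers. We give a
short, self-contained proof of their result. We first sample the trajectory
that SE predicts, with independent and identically distributed coordinates.
We then build an exactly Gaussian measurement matrix, by rank-one updates
made in reverse time order, for which this trajectory nearly solves the
AMP-SI equations. All orthogonalization is done on scalar random variables,
so there are no empirical Gram matrices to control and no non-degeneracy
conditions to check. The tools are the law of large numbers, Gaussian
integration by parts in one variable, and the standard bound on the norm of
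a Gaussian matrix.
\end{abstract}

\section{Introduction}
Many problems in signal processing and statistics ask for an estimate of a
vector $\x\in\R^n$ from measurements
\begin{equation}\label{eq:model}
\bv y=\A\x+\w\in\R^m,
\end{equation}
where the matrix $\A$ is known and the noise $\w$ is not. Approximate
message passing (AMP)~\cite{DMM} alternates multiplications by $\A$ and
$\A^\top$ with a denoising step that exploits a prior on $\x$. We work in
the limit $n\to\infty$ with $m/n\to\delta\in(0,\infty)$.

\textbf{AMP with Side Information (AMP-SI):}
Suppose that side information (SI) $\xt\in\R^n$ is also observed, and that
the pairs $(x_i,\widetilde x_i)$ are independent and identically
distributed (i.i.d.) copies of $(X,\Xt)$. AMP-SI~\cite{Ma} uses the
denoisers
\begin{equation}\label{eq:eta}
\eta_t(a,b)=\E[X\mid X+\lambda_tZ=a,\ \Xt=b],
\end{equation}
with $\lambda_t$ given below. Throughout, $Z\sim\mathcal N(0,1)$ is
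independent of all other variables. From $\x^0=\bv 0$, $\bv r^{-1}=\bv 0$,
and $c_0=0$, the algorithm computes
\begin{align}
\bv r^t&=\bv y-\A\x^t+c_t\bv r^{t-1},\label{eq:r}\\
\bv v^t&=\x^t+\A^\top\bv r^t,\label{eq:v}\\
\x^{t+1}&=\eta_t(\bv v^t,\xt),\quad
c_{t+1}=\frac1m\sum_{i=1}^n\eta_t'(v^t_i,\widetilde x_i).\label{eq:x}
\end{align}
Here $\eta_t$ acts entrywise, and $\eta_t'$ is its derivative in the first
argument, set to $0$ wherever it does not exist. The scalar $c_t$ is the
Onsager coefficient.

\textbf{State Evolution (SE):}
Let the noise entries be i.i.d.\ copies of $W$, and put
$\sigma_w^2=\E[W^2]$. The SE recursion starts at
$\lambda_0^2=\sigma_w^2+\E[X^2]/\delta$ and continues with
\begin{equation}\label{eq:SE}
\lambda_{t+1}^2=\sigma_w^2+\frac1\delta\,
\E\big[(\eta_t(X+\lambda_tZ,\Xt)-X)^2\big].
\end{equation}
Liu, Rush, and Baron~\cite{LRB} proved that, for Gaussian $\A$, the vector
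$\bv v^t$ behaves like $\x$ in white Gaussian noise of variance
$\lambda_t^2$.\footnote{We correct two misprints in~\cite{LRB}: the Onsager
sum is printed there with the factor $1/\delta$ in place of
$1/(\delta n)=1/m$, and the initial condition with $\lambda_0$ in place of
$\lambda_0^2$.} The obstacle to any such result is that the same matrix is
used at every iteration, so the vectors it multiplies depend on it.

\textbf{Related Work:}
Bayati and Montanari~\cite{BM} overcame this obstacle with Bolthausen's
technique~\cite{Bolt} of conditioning $\A$ on the past iterates.
See~\cite{JM,Feng} for versions whose nonlinearities accept auxiliary
variables. The proof in~\cite{LRB} checks the hypotheses of a theorem of
Berthier, Montanari, and Nguyen~\cite{BMN}. That theorem rests on
conditioning, an auxiliary ``long AMP'' recursion, a random perturbation
that prevents collinear iterates, and a reduction to symmetric matrices.
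Other routes to SE use diagram expansions~\cite{JP} or the cavity
method~\cite{DGPZ}.

The closest proofs to ours use couplings. Reeves~\cite{Reeves} gives a
self-contained derivation of SE that couples a symmetric Gaussian matrix
with a comparison process and then uses the Lipschitz stability of the
iteration. He orthogonalizes in $\R^n$, and bounds the resulting error
through sample covariance matrices and the inverse Cholesky factor of the
SE covariance, which is assumed positive definite. Lu~\cite{Lu} and Chen,
Shen, and Xu~\cite{CSX} assemble the matrix from independent Gaussian
vectors, along directions obtained by orthogonalizing the actual iterates.
Li and Wei~\cite{LW} give a related decomposition. In these three works the
Gaussian vectors enter the iterates with random coefficients that depend on
those same vectors.

We borrow the plan of coupling followed by stability from~\cite{Reeves}.
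Generating the matrix from Gaussian vectors comes from~\cite{Lu,CSX}, and
Lemma~\ref{lem:overwrite}(a) is the one-direction case of Gaussian
conditioning, as in~\cite[Eq.~(11)]{Lu}. The limiting picture in which a
matrix product is a Gaussian term plus a combination of earlier inputs is
also known~\cite{Yang}, as is the treatment of SE in $L^2$
spaces~\cite{CCPV}.

\textbf{Contribution and Outline:}
The theorem below is that of~\cite{LRB}, and our contribution is the proof.
Its main observation is that prescribing the action of a Gaussian matrix
one direction at a time, \emph{last iteration first}, preserves its law
whether or not the directions are orthogonal. We may therefore run
Gram--Schmidt on scalar random variables and use i.i.d.\ samples of the
results as directions. The expansion coefficients are then constants that
do not depend on $n$, and the inner products we need are given by the
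ordinary law of large numbers.

This removes the conditional law of $\A$ given the iterates, the
orthogonalization in $\R^n$ with its error terms, and the perturbation and
symmetrization steps. Second moments suffice, and the empirical Onsager
coefficient is handled directly. The argument is asymptotic and
coordinatewise, like the theorem. It does not give the finite-sample bounds
of~\cite{Reeves,CSX,LW}.

Section~\ref{sec:main} states the theorem and gives examples.
Section~\ref{sec:proof} contains the whole proof.

\section{Main Results}\label{sec:main}
\subsection{Main Theorem}
Performance is measured by losses of the following kind, where $\|\cdot\|$
is the Euclidean norm.

\begin{definition}[Pseudo-Lipschitz functions~\cite{BMN}]
We call $\theta:\R^d\to\R$ \emph{PL(2)} with constant $K$ if, for all
$\bv a,\bv b\in\R^d$,
\[
|\theta(\bv a)-\theta(\bv b)|\le
K\Big(1+\frac{\|\bv a\|+\|\bv b\|}{\sqrt d}\Big)
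\frac{\|\bv a-\bv b\|}{\sqrt d}.
\]
A sequence of functions, possibly of growing dimension, is \emph{uniformly
PL(2)} if one constant serves for all of them.
\end{definition}

\begin{theorem}[{\cite[Theorem II.1]{LRB}}]\label{thm:SE}
Let $\phi:\R^2\to\R$ and $\psi:\R^3\to\R$ be PL(2). Then the averages
\begin{align*}
\phi_m(\bv a,\bv b)&=\frac1m\sum_{i=1}^m\phi(a_i,b_i),\\
\psi_n(\bv a,\bv b,\bv z)&=\frac1n\sum_{i=1}^n\psi(a_i,b_i,z_i)
\end{align*}
are uniformly PL(2). Suppose further that $\A$, $\w$, and $(\x,\xt)$ are
independent, and that:
\begin{itemize}
\item[\textbf{(A1)}] The entries of $\A$ are i.i.d.\ $\mathcal N(0,1/m)$.
\item[\textbf{(A2)}] The $w_i$ are i.i.d.\ copies of $W$, with
$\E[W^2]<\infty$.
\item[\textbf{(A3)}] The $(x_i,\widetilde x_i)$ are i.i.d.\ copies of
$(X,\Xt)$, with $\E[X^2+\Xt^2]<\infty$.
\item[\textbf{(A4)}] Each denoiser $\eta_t$ in~\eqref{eq:eta} is Lipschitz
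on $\R^2$.
\end{itemize}
Then for every fixed $t\ge0$, in probability,
\begin{equation}\label{eq:main}
\begin{aligned}
\phi_m(\bv r^t,\w)&\to
\E\big[\phi\big(W+\sqrt{\lambda_t^2-\sigma_w^2}\,Z,\,W\big)\big],\\
\psi_n(\bv v^t,\x,\xt)&\to\E\big[\psi(X+\lambda_tZ,\,X,\,\Xt)\big].
\end{aligned}
\end{equation}
\end{theorem}

In~\cite{LRB} the limits are written as expectations of $\phi_m$ and
$\psi_n$ at vectors with i.i.d.\ coordinates. By linearity these equal the
right sides of~\eqref{eq:main}. We do not need $W$ to be centered,
$\sigma_w$ to be positive, or any of the laws to have a density.

The square of a Lipschitz function is PL(2). Choosing
$\psi(a,b,z)=(a-b)^2$ and $\psi(a,b,z)=(\eta_t(a,z)-b)^2$ thus recovers the
mean squared error formulas of~\cite{LRB}.

\begin{corollary}
In the setting of Theorem~\ref{thm:SE}, in probability,
\[
\frac{\|\bv v^t-\x\|^2}{n}\to\lambda_t^2,\qquad
\frac{\|\x^{t+1}-\x\|^2}{n}\to\delta(\lambda_{t+1}^2-\sigma_w^2).
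\]
\end{corollary}

\subsection{Examples}
Take $\sigma_w>0$. The first two models come from~\cite{Ma,LRB}. In both,
$\Xt$ is $X$ plus independent $\mathcal N(0,\sigma^2)$ noise with
$\sigma>0$, and $\eta_t(a,b)$ depends only on $z=\sigma^2a+\lambda_t^2b$.

\subsubsection{Gaussian-Gaussian Signal and SI}
If $X$ is centered Gaussian, then $\eta_t$ is linear in $z$, so
\textbf{(A4)} holds.

\subsubsection{Bernoulli-Gaussian Signal and SI}
Let $X$ be $\mathcal N(0,1)$ with probability $\epsilon>0$ and zero
otherwise. With $D=\sigma^2+\lambda_t^2+\sigma^2\lambda_t^2$, Bayes' rule
gives
\[
\eta_t(a,b)=\frac zD\Big(1+\frac{(1-\epsilon)\sqrt D}
{\epsilon\sigma\lambda_t}\,e^{-z^2/(2\sigma^2\lambda_t^2D)}\Big)^{-1}.
\]
The derivative in $z$ is continuous and tends to $1/D$ as $|z|\to\infty$.
It is therefore bounded, and \textbf{(A4)} holds.

\subsubsection{Perfect SI}
If $\Xt=X$, we may take $\eta_t(a,b)=b$. Then $\bv r^t=\w$ for all $t\ge1$,
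so the residuals are collinear. The proof below covers such degenerate
trajectories as it stands.

\section{Proof of Theorem~\ref{thm:SE}}\label{sec:proof}
Call a matrix \emph{Gaussian} if its entries are i.i.d.\
$\mathcal N(0,1/m)$. Besides the strong law of large numbers (SLLN), we use
two classical facts. For Lipschitz $f:\R\to\R$, Gaussian integration by
parts~\cite[Lemma~1]{Stein} gives
\begin{equation}\label{eq:stein}
\E[Zf(Z)]=\E[f'(Z)].
\end{equation}
An $m\times n$ Gaussian matrix $\M$ satisfies~\cite[Theorem~II.13]{DS}
\begin{equation}\label{eq:norm}
\Pr\big(\|\M\|_{\mathrm{op}}>2+\sqrt{n/m}\big)\le e^{-m/2}.
\end{equation}

Step~1 defines an ideal trajectory with i.i.d.\ coordinates. Step~2 builds
a Gaussian matrix to fit it. Step~3 shows that AMP-SI, run with this
matrix, follows the ideal trajectory.

\subsection{Step 1}
Let $(X,\Xt),W,G_0,H_0,G_1,H_1,\dots$ be independent, with each $G_t$ and
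$H_t$ standard normal. A \emph{signal variable} is a square-integrable
function of $(X,\Xt,H_0,H_1,\dots)$. A \emph{measurement variable} is a
square-integrable function of $(W,G_0,G_1,\dots)$. We use the inner
products
\[
\ip{F}{F'}=\begin{cases}
\E[FF']/\delta&\text{for signal variables},\\
\E[FF']&\text{for measurement variables}.
\end{cases}
\]

We now define scalar models $U_t$, $R_t$, $V_t$ for the entries of
$\x-\x^t$, $\bv r^t$, $\bv v^t$. Set $U_0=X$, and do the following for
$t=0,1,\dots$.
\begin{enumerate}
\item Choose a function $P_t$ of $(X,\Xt,H_0,\dots,H_{t-1})$ such that
$P_0,\dots,P_t$ are orthonormal and their span contains $U_t$. Put
\begin{equation}\label{eq:R}
R_t=W+\sum_{k\le t}\ip{P_k}{U_t}\,G_k.
\end{equation}
\item Choose a function $Q_t$ of $(W,G_0,\dots,G_t)$ such that
$Q_0,\dots,Q_t$ are orthonormal and their span contains $R_t$. Put
\begin{equation}\label{eq:V}
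V_t=X+\sum_{k\le t}\ip{Q_k}{R_t}\,H_k.
\end{equation}
\item Put $U_{t+1}=X-\eta_t(V_t,\Xt)$, which is square integrable by
\textbf{(A3)} and \textbf{(A4)}.
\end{enumerate}
Each choice is one step of Gram--Schmidt. If $U_t$ or $R_t$ already lies in
the previous span, take any unit vector of the permitted form orthogonal to
that span. One exists: a constant serves for $P_0$, and in every other case
the permitted functions form an infinite-dimensional space.

By Parseval's identity, $R_t-W\sim\mathcal N(0,\ip{U_t}{U_t})$,
independently of $W$. Likewise $V_t-X\sim\mathcal N(0,\ip{R_t}{R_t})$,
independently of $(X,\Xt)$. Hence
$\ip{R_t}{R_t}=\sigma_w^2+\E[U_t^2]/\delta$, which equals $\lambda_t^2$ by
induction and~\eqref{eq:SE}. Therefore
\begin{equation}\label{eq:laws}
\begin{aligned}
(R_t,W)&\overset d=\big(W+\sqrt{\lambda_t^2-\sigma_w^2}\,Z,\,W\big),\\
(V_t,X,\Xt)&\overset d=(X+\lambda_tZ,\,X,\,\Xt).
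\end{aligned}
\end{equation}

Let $R_{-1}=0$, $\bar c_0=0$, and
$\bar c_{t+1}=\E[\eta_t'(V_t,\Xt)]/\delta$. For $k<t$,
applying~\eqref{eq:stein} in $H_k$ with the other variables held fixed
gives $\ip{H_k}{U_t}=-\bar c_t\ip{Q_k}{R_{t-1}}$. For $k\le t$,
\eqref{eq:R} gives $\ip{G_k}{R_t}=\ip{P_k}{U_t}$. Summing against the
orthonormal vectors yields
\begin{equation}\label{eq:onsager}
\begin{aligned}
\sum_{k<t}\ip{H_k}{U_t}\,Q_k&=-\bar c_tR_{t-1},\\
\sum_{k\le t}\ip{G_k}{R_t}\,P_k&=U_t.
\end{aligned}
\end{equation}

To pass from scalars to vectors, draw an infinite sequence of independent
copies of the whole scalar model. For a signal variable $F$, let
$\bv F\in\R^n$ list its first $n$ copies. For a measurement variable, let
$\bv F\in\R^m$ list its first $m$ copies. We call $\bv F$ the \emph{sample}
of $F$. Linear identities among variables hold almost surely (a.s.) for
their samples.

In both $\R^n$ and $\R^m$, write
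\[
\ip{\bv a}{\bv b}=\bv a^\top\bv b/m,\qquad|\bv a|=\|\bv a\|/\sqrt m,
\]
and let $\bv a\approx\bv b$ mean that $|\bv a-\bv b|\to0$ a.s.\ as
$n\to\infty$. For two variables of the same kind, the SLLN says that
\begin{equation}\label{eq:lln}
\ip{\bv F}{\bv F'}\to\ip{F}{F'}\quad\text{a.s.}
\end{equation}

\subsection{Step 2}
We build the matrix with a single operation, which overwrites the action of
a matrix $\M$ in a direction $\bv p$ by a vector $\bv g$:
\[
\mathcal O(\M;\bv p,\bv g)=\M+\frac1m(\bv g-\M\hat{\bv p})\hat{\bv p}^\top.
\]
Here $\hat{\bv p}=\bv p/|\bv p|$, with $\hat{\bv p}=\bv0$ if $\bv p=\bv0$.
The matrix may be $m\times n$ or $n\times m$.

\begin{lemma}\label{lem:overwrite}
Let $\M_+=\mathcal O(\M;\bv p,\bv g)$.

(a) If $\bv p$ is deterministic, $\M$ is Gaussian, and
$\bv g\sim\mathcal N(\bv0,\bv I)$ is independent of $\M$, then $\M_+$ is
Gaussian.

(b) Consider sequences in $n$, with arbitrary dependence, such that a.s.\
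$|\bv p|\to1$ and $\|\M\|_{\mathrm{op}},|\bv g|,|\bv a|,|\bv b|$ stay
bounded. Then:
\begin{itemize}
\item[(i)] $\M_+\bv p\approx\bv g$.
\item[(ii)] $\M_+\bv a\approx\M\bv a$ if $\ip{\bv p}{\bv a}\to0$ a.s.
\item[(iii)] $\M_+^\top\bv b\approx\M^\top\bv b+\ip{\bv g}{\bv b}\bv p$ if
$\ip{\bv p}{\M^\top\bv b}\to0$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrix $\Pi=\hat{\bv p}\hat{\bv p}^\top/m$ is an orthogonal
projection, and $\M_+=\M(\bv I-\Pi)+\bv g\hat{\bv p}^\top/m$. The rows of
$\M_+$ are thus independent centered normal vectors with covariance
$(\bv I-\Pi)/m+\Pi/m=\bv I/m$.

(b) The three rules can be read off from the identities
\begin{align*}
\M_+\bv p&=|\bv p|\,\bv g,\\
\M_+\bv a&=\M\bv a+\ip{\hat{\bv p}}{\bv a}(\bv g-\M\hat{\bv p}),\\
\M_+^\top\bv b&=\M^\top\bv b+
\big(\ip{\bv g}{\bv b}-\ip{\hat{\bv p}}{\M^\top\bv b}\big)\hat{\bv p}.
\qedhere
\end{align*}
\end{proof}

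Fix a horizon $T$. For each $n$, let $\M_{T+1}$ be an $m\times n$ Gaussian
matrix independent of all the samples. For $s=T,T-1,\dots,0$, in this
order, define
\begin{equation}\label{eq:build}
\begin{aligned}
\N_s^\top&=\mathcal O(\M_{s+1}^\top;\bv Q_s,\bv H_s),\\
\M_s&=\mathcal O(\N_s;\bv P_s,\bv G_s).
\end{aligned}
\end{equation}
Our measurement matrix is $\A=\M_0$.

\begin{lemma}\label{lem:fit}
The matrix $\A$ is Gaussian and independent of
$(\bv X,\widetilde{\bv X},\bv W)$, and $\|\A\|_{\mathrm{op}}$ is a.s.\
bounded in $n$. For $0\le t\le T$,
\begin{equation}\label{eq:fit}
\begin{aligned}
\A\bv U_t&\approx\bv R_t-\bv W-\bar c_t\bv R_{t-1},\\
\A^\top\bv R_t&\approx\bv V_t-\bv X+\bv U_t.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The law of $\A$.} The items of the list
\[
(\bv X,\widetilde{\bv X},\bv W),\ \bv G_0,\ \bv H_0,\ \dots,\
\bv G_T,\ \bv H_T
\]
are independent. The items before $\bv G_s$ determine $\bv P_s$, and those
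before $\bv H_s$ determine $\bv Q_s$.

Suppose that $\M_{s+1}$ is Gaussian and independent of the list up to and
including $\bv H_s$, as is true for $s=T$. Fix the values of the items
before $\bv H_s$. This fixes $\bv Q_s$ and does not change the joint law of
$(\M_{s+1},\bv H_s)$. By Lemma~\ref{lem:overwrite}(a), $\N_s$ is Gaussian
whatever the fixed values are. So $\N_s$ is Gaussian and independent of the
list up to and including $\bv G_s$. The same argument, applied to the
second line of~\eqref{eq:build}, shows that $\M_s$ is Gaussian and
independent of the items before $\bv G_s$.

Downward induction gives the first claim. It also shows that every $\M_s$
and $\N_s$ is Gaussian, so by~\eqref{eq:norm} and Borel--Cantelli their
operator norms are a.s.\ bounded. Together with~\eqref{eq:lln}, this lets
us apply rules (i)--(iii) to each overwrite in~\eqref{eq:build}.

\emph{The action of $\A$.} Fix $j\le T$. We show by downward induction on
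$s=j,\dots,0$ that
\begin{align}
\M_s\bv P_j&\approx\bv G_j+\sum_{s\le k<j}\ip{H_k}{P_j}\,\bv Q_k,
\label{eq:MP}\\
\M_s^\top\bv Q_j&\approx\bv H_j+\sum_{s\le k\le j}\ip{G_k}{Q_j}\,\bv P_k.
\label{eq:MQ}
\end{align}

For $s=j$, \eqref{eq:MP} is rule (i). Let $s<j$. The variable $Q_s$ is
orthogonal to each $Q_k$ with $k>s$, and to $G_j$ by independence. So
\eqref{eq:MP} at $s+1$ and~\eqref{eq:lln} give
$\ip{\bv Q_s}{\M_{s+1}\bv P_j}\to0$. Also $\ip{\bv P_s}{\bv P_j}\to0$.
Rules (ii) and (iii) now give
\[
\M_s\bv P_j\approx\N_s\bv P_j\approx
\M_{s+1}\bv P_j+\ip{H_s}{P_j}\,\bv Q_s,
\]
which is~\eqref{eq:MP} at $s$.

For~\eqref{eq:MQ}, first note that
\[
\N_s^\top\bv Q_j\approx\bv H_j+\sum_{s<k\le j}\ip{G_k}{Q_j}\,\bv P_k.
\]
This is rule (i) if $s=j$. If $s<j$, it follows from rule (ii)
and~\eqref{eq:MQ} at $s+1$. The variable $P_s$ is orthogonal to each $P_k$
with $k>s$, and to $H_j$ by independence. Hence
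$\ip{\bv P_s}{\N_s^\top\bv Q_j}\to0$, and rule (iii) gives~\eqref{eq:MQ} at
$s$.

Now take $s=0$ and $j\le t\le T$. By independence, $\ip{H_k}{P_j}=0$ for
$k\ge j$ and $\ip{G_k}{Q_j}=0$ for $k>j$. We may therefore extend the sum
in~\eqref{eq:MP} to all $k<t$, and that in~\eqref{eq:MQ} to all $k\le t$.
Multiply the two relations by $\ip{P_j}{U_t}$ and $\ip{Q_j}{R_t}$,
respectively, and sum over $j\le t$. By~\eqref{eq:R} and~\eqref{eq:V},
\begin{align*}
\A\bv U_t&\approx\bv R_t-\bv W+\sum_{k<t}\ip{H_k}{U_t}\,\bv Q_k,\\
\A^\top\bv R_t&\approx\bv V_t-\bv X+\sum_{k\le t}\ip{G_k}{R_t}\,\bv P_k.
\end{align*}
Substituting~\eqref{eq:onsager} gives~\eqref{eq:fit}.
\end{proof}

\subsection{Step 3}
Run AMP-SI with the matrix $\A$ of Step~2 and with
$(\x,\xt,\w)=(\bv X,\widetilde{\bv X},\bv W)$. By Lemma~\ref{lem:fit},
these inputs have, for each $n$, exactly the joint law assumed in the
theorem. Convergence in probability to a constant depends only on the law
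for each $n$, and $T$ is arbitrary. It is therefore enough to prove that
\eqref{eq:main} holds a.s.\ for this run and for $t\le T$.

\emph{The iterates.} We show by induction on $t$ that
\begin{equation}\label{eq:ind}
\x-\x^t\approx\bv U_t,\qquad c_t\bv r^{t-1}\approx\bar c_t\bv R_{t-1}.
\end{equation}
Both are equalities at $t=0$. Assume them at some $t\le T$. Since
$\|\A\|_{\mathrm{op}}$ is bounded, \eqref{eq:fit} gives
\begin{equation}\label{eq:track}
\begin{aligned}
\bv r^t&=\w+\A(\x-\x^t)+c_t\bv r^{t-1}\approx\bv R_t,\\
\bv v^t&=\x-(\x-\x^t)+\A^\top\bv r^t\approx\bv V_t.
\end{aligned}
\end{equation}
Let $L$ be a Lipschitz constant of $\eta_t$. Then
$|\x-\x^{t+1}-\bv U_{t+1}|\le L|\bv v^t-\bv V_t|\to0$, which is the first
half of~\eqref{eq:ind} at $t+1$.

For the second half, note that $|c_{t+1}|\le Ln/m$ is bounded. If
$\lambda_t=0$, then $\bv r^t\approx\bv R_t=\bv0$ and we are done. If
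$\lambda_t>0$, it suffices to show that $c_{t+1}\to\bar c_{t+1}$ a.s. Let
$\mu_b$ be the law of $X$ given $\Xt=b$. For almost every value $b$ of
$\Xt$, Bayes' rule gives
\[
\eta_t(a,b)=\frac{\int x\,e^{-(a-x)^2/(2\lambda_t^2)}\,\mu_b(dx)}
{\int e^{-(a-x)^2/(2\lambda_t^2)}\,\mu_b(dx)}
\]
for Lebesgue-almost every $a$. The right side is smooth in $a$ and the left
side is continuous, so they agree for all $a$. Thus $\eta_t'(\cdot,\Xt)$ is
a.s.\ continuous, and the signal variable
\[
\Delta_\rho=\sup_{|h|\le\rho}
\big|\eta_t'(V_t+h,\Xt)-\eta_t'(V_t,\Xt)\big|\le2L
\]
tends to $0$ a.s.\ as $\rho\downarrow0$. Considering separately the cases
$|v_i^t-V_{t,i}|\le\rho$ and $|v_i^t-V_{t,i}|>\rho$, we get
\[
\big|\eta_t'(v_i^t,\widetilde x_i)-\eta_t'(V_{t,i},\widetilde x_i)\big|
\le\Delta_{\rho,i}+\frac{2L}{\rho^2}(v_i^t-V_{t,i})^2,
\]
where the subscript $i$ marks the $i$th copy. Sum over $i$ and divide by
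$m$. The SLLN and~\eqref{eq:track} give
\[
\limsup_n|c_{t+1}-\bar c_{t+1}|\le\E[\Delta_\rho]/\delta\quad\text{a.s.}
\]
The right side tends to $0$ along $\rho=1,1/2,1/3,\dots$ by dominated
convergence. This completes the induction, so~\eqref{eq:track} holds for
all $t\le T$.

\emph{The loss functions.} Let $\theta:\R^d\to\R$ be PL(2) with constant
$K$. Let $\bv a,\bv b\in\R^{d\ell}$ consist of blocks
$\bv a_i,\bv b_i\in\R^d$. Apply the PL(2) bound to each block, and then the
Cauchy--Schwarz and triangle inequalities in $\R^\ell$, to obtain
\begin{multline}\label{eq:PL}
\frac1\ell\sum_{i=1}^\ell|\theta(\bv a_i)-\theta(\bv b_i)|\\
\le K\Big(1+\frac{\|\bv a\|+\|\bv b\|}{\sqrt{d\ell}}\Big)
\frac{\|\bv a-\bv b\|}{\sqrt{d\ell}}.
\end{multline}
Hence $\phi_m$ and $\psi_n$ are uniformly PL(2), which is the first
assertion of the theorem. Combining~\eqref{eq:PL} with~\eqref{eq:track}
and~\eqref{eq:lln} shows that, a.s.,
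\begin{align*}
\phi_m(\bv r^t,\w)-\phi_m(\bv R_t,\bv W)&\to0,\\
\psi_n(\bv v^t,\x,\xt)-\psi_n(\bv V_t,\bv X,\widetilde{\bv X})&\to0.
\end{align*}
The subtracted terms are averages of i.i.d.\ variables, which are
integrable because PL(2) functions grow at most quadratically. By the SLLN
and~\eqref{eq:laws}, they converge a.s.\ to the right sides
of~\eqref{eq:main}. This proves Theorem~\ref{thm:SE}.\hfill$\square$

\end{document}
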